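# Minimax Super-Resolution of Wall Shear Stress from 4D Flow MRI under Domain Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main purpose of super-resolving 4D Flow MRI is to recover wall shear stress (WSS). We determine how much the Navier–Stokes equations help with this task. We consider a time-periodic flow past an unknown rigid wall, both smooth of order $m\ge4$, with root-mean-square shear bounded away from zero. The scan consists of averages over voxels of side $h$, Gaussian noise of level $\varepsilon$, and an arbitrary domain shift of $L^2$ size $\delta$. The minimax error for the WSS map has order $\ell^{m-1}$, where $\ell=\max\{h,\varepsilon^{2/(2m+3)},\delta^{2/(2m+1)}\}$, whether or not the momentum equation is assumed. For the regional mean of WSS, the equation improves the order from at least $h^{m-1}+(\varepsilon+\delta)^{(2m-2)/(2m+1)}$ to exactly $h^{2m-2}+\varepsilon+\delta$, without knowledge of the geometry. An external segmentation can improve the rate for the map only if its error is $o(\ell^m)$. For steady flows we find the rate at every segmentation accuracy, up to an arbitrarily high power of $h$. The results hold at every fixed viscosity. They concern statistical accuracy, not computational cost.

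## 1 Introduction

The friction that blood exerts on a vessel wall is used to assess cerebral aneurysms. 4D Flow MRI (4DF) measures blood velocity in the patient, but its voxels are coarse and noisy, and WSS is a derivative of the velocity on a surface whose position is itself uncertain. Computational fluid dynamics (CFD) resolves this derivative, provided that the geometry and inflow are known.

Super-resolution tries to combine the two sources. Wen and Jiang (2026) train a distributional super-resolution (DSR) network on local CFD patches and fine-tune it on real scans. They stress the domain shift between the two: a real scan need not even conserve mass. Their theory, which builds on Shen and Meinshausen (2025), gives extrapolability and consistency for a scalar monotone single-index model. They close by suggesting that physics could make estimation more efficient, while noting that physics is tied to geometry and that their method is meant to be geometry-invariant.

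This raises a question that does not depend on an architecture. If the flow equations are known perfectly, but the wall and inflow are not, how accurately can WSS be recovered from a shifted scan?

In this paper we answer it for smooth pulsatile flows past rigid walls with non-vanishing root-mean-square shear. We compare two models. The kinematic model assumes smoothness, mass conservation and no slip. The physical model adds the momentum equation. The minimax errors have the following orders.

| Target | Kinematic model | Physical model |
|---|---|---|
| WSS map | $\ell^{m-1}$ | $\ell^{m-1}$ |
| Velocity field | $h^m+\varepsilon^{\frac{2m}{2m+3}}+\delta$ | $h^{m+\frac12}+\varepsilon^{\frac{2m+1}{2m+3}}+\delta$ |
| Regional mean WSS | at least $h^{m-1}+(\varepsilon+\delta)^{\frac{2m-2}{2m+1}}$ | $h^{2m-2}+\varepsilon+\delta$ |

Physics thus improves the velocity error, which benchmarks usually report, and leaves the rate for the WSS map unchanged. For the regional mean it doubles the order in the voxel size, gives the parametric rate in the noise, and makes the effect of domain shift linear. One estimator attains the entire last column.

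Section 2 reviews earlier work. Section 3 gives the model and the theorems, and Section 4 describes the estimator. Section 5 exhibits two vessels with the same scan, and Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2 Related Works

**4D Flow super-resolution** uses physics through simulated training pairs (Ferdian et al., 2020; Wen and Jiang, 2026), through a residual penalty (Radišić et al., 2026), or by fitting a Navier–Stokes flow and its boundary jointly (Kontogiannis et al., 2022). Our estimator is of the third kind. These works evaluate flow reconstruction numerically.

**Wall shear stress estimation** is known from simulations to be sensitive to resolution and segmentation (Petersson et al., 2012). The closest rigorous work is Egger and Teschner (2019), who bound the error of a regularized reconstruction of geometry and WSS under smoothness assumptions. We know of no earlier minimax rates for WSS.

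**Regression under differential constraints** has mainly been studied on known domains (Nickl et al., 2020). Doumèche (2026) obtains minimax rates for linear equations, including a $(d-1)$-dimensional rate in the elliptic case. Our velocity rate reflects the same saving of one dimension. Our main targets, however, live on an unknown boundary.

**Proof ideas** that we borrow are multiscale fitting (Nemirovski, 1985), scanning over connected clusters (Arias-Castro et al., 2011), and the combination of the Caccioppoli and Poincaré inequalities (Bebendorf and Hackbusch, 2003). Faster convergence of smooth functionals is familiar from finite elements (Babuška and Miller, 1984) and from the plug-in property (Bickel and Ritov, 2003). Parallel flows over ribs are classical (Bechert and Bartenwerfer, 1989).

## 3 Model and Theoretic Results

### 3.1 Flow and acquisition model

Let $Q=(0,1)^3$ be a patch with points $x=(y,x_3)$. Put $D=(0,1)^2$ and $D_0=[1/4,3/4]^2$, and let $\mathbb T=\mathbb R/\mathbb Z$ be the cardiac cycle. For a function of position and time, $|f(x)|$ denotes the root mean square of its length over the cycle, and $\|f\|_A^2=\int_A|f|^2$.

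The wall is the graph of $\eta:\bar D\to[1/4,1/2]$. The fluid occupies $\Omega_\eta=\{x\in Q:x_3>\eta(y)\}$, and the velocity $u(x,t)$ is set to zero below the wall. Fix an integer $m\ge4$ and constants $\nu,\kappa>0$ and $M>\max(1,\kappa)$. We use the following conditions.

- **(C1)** $\eta\in C^m(\bar D)$ and $u,\partial_tu\in C^m(\bar\Omega_\eta\times\mathbb T)$, with all partial derivatives of order at most $m$ uniformly bounded by $M$.
- **(C2)** $\operatorname{div}u=0$, and $u=0$ on the wall.
- **(C3)** $|\partial_3u(y,\eta(y))|\ge\kappa$ for every $y$.
- **(C4)** $\partial_tu+(u\cdot\nabla)u-\nu\Delta u+\nabla p=0$ in $\Omega_\eta\times\mathbb T$ for some $p$.

Let $\mathcal K$ be the class of pairs $(\eta,u)$ satisfying (C1)–(C3). Let $\mathcal N\subset\mathcal K$ be those that also satisfy (C4), and $\mathcal N_0\subset\mathcal N$ the steady ones. No boundary values are prescribed on the faces of $Q$. Condition (C3) allows flow reversal, since it involves a mean over the cycle.

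For $r$ a power of two, let $\Pi_r$ average over the dyadic cubes of side $r$. The voxels are the dyadic cubes of side $h$, and the scan is
$$X=\Pi_hu+b+\sigma\xi,\qquad \|b\|_Q\le\delta. \tag{1}$$
The domain shift $b$ is an unknown voxel image, which may depend on the flow. The noise has independent coordinates across voxels and velocity components. Each is a copy of a centered stationary Gaussian process on $\mathbb T$ with unit variance, whose time average has variance $\varsigma>0$. Define
$$\varepsilon=\sigma h^{3/2},\qquad \ell=\max\{h,\ \varepsilon^{2/(2m+3)},\ \delta^{2/(2m+1)}\}.$$
Trigonometric interpolation of an odd number $T$ of frames with independent Gaussian errors gives (1) with $\varsigma=1/T$. The interpolation error is then part of $b$.

The WSS map is
$$\tau(y,t)=\nu\,\partial_nu=\nu\sqrt{1+|\nabla\eta|^2}\;\partial_3u(y,\eta(y),t).$$
Fix a smooth weight $\chi\ge0$, not identically zero and supported in $D_0$. Fix also a smooth $\varphi:\mathbb R^3\to\mathbb R$ that equals the Euclidean length outside the ball of radius $\nu\kappa$. The regional mean WSS is
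$$\bar\tau=\int_{\mathbb T}\int_{\rm wall}\chi\,\varphi(\tau)\,dS\,dt\Big/\int_{\rm wall}\chi\,dS .$$
More generally, a *wall integral* is $I=\int_{\mathbb T}\int_DF(y,t,\eta,\nabla\eta,\tau)\,dy\,dt$, where $F$ is smooth and vanishes for $y\notin D_0$.

**Definition 3.1 (Minimax risks).** For a class $\mathcal F$, let
$$\mathcal R_{\rm map}(\mathcal F)=\inf_{\hat\tau}\ \sup_{(\eta,u)\in\mathcal F,\ \|b\|_Q\le\delta}E\|\hat\tau-\tau\|_{D_0}.$$
Define $\mathcal R_{\rm vel}$ and $\mathcal R_{\rm mean}$ likewise, using $\|\hat u-u\|_Q$ and the absolute error in $\bar\tau$.

Throughout, $h,\varepsilon,\delta$ are below a small constant, and $\varepsilon=0$ and $\delta=0$ are allowed. Constants depend only on $m,M,\kappa,\nu,\varsigma$ and on the fixed functions and exponents in the statement.

### 3.2 Super-resolution with an unknown wall

**Theorem 1 (WSS map and velocity).** We have
$$\mathcal R_{\rm map}(\mathcal N)\asymp\mathcal R_{\rm map}(\mathcal K)\asymp\ell^{m-1},$$
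$$\mathcal R_{\rm vel}(\mathcal N)\asymp\ell^{m+1/2},\qquad \mathcal R_{\rm vel}(\mathcal K)\asymp h^m+\varepsilon^{2m/(2m+3)}+\delta .$$

**Theorem 2 (Regional indices).** We have
$$\mathcal R_{\rm mean}(\mathcal N)\asymp h^{2m-2}+\varepsilon+\delta,\qquad \mathcal R_{\rm mean}(\mathcal K)\ge c\{h^{m-1}+(\varepsilon+\delta)^{(2m-2)/(2m+1)}\}.$$
The estimator of Section 4 attains all three rates over $\mathcal N$. For every wall integral, its plug-in value satisfies $E|\hat I-I|\le C_F(h^{2m-2}+\varepsilon+\delta)$ uniformly over $\mathcal N$.

*Remark.* Take $n=h^{-3}$ voxels, fixed $\sigma>0$, no shift and $m=4$. The rate for the map is $n^{-3/11}$ in both models. The rate for the regional mean is $n^{-1/2}$ with the momentum equation and at best $n^{-1/3}$ without it. The lower bounds cover networks trained on any amount of data whose law does not depend on the scanned flow, because such data act as external randomization.

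### 3.3 The value of a segmentation

Suppose that we also receive a surface $\tilde\eta$ with $\|\tilde\eta-\eta\|_\infty\le\rho$, for example from angiography. Let $\mathcal R^\rho_{\rm map}$ be the minimax risk, with the supremum also taken over $\tilde\eta$.

**Theorem 3 (Physics and geometry).** Let $\rho\ge0$ and $\lambda=\min(\ell,\rho^{1/m})$. Then:

(a) $\mathcal R^\rho_{\rm map}(\mathcal K)\asymp\ell^{m-1}$.

(b) $\mathcal R^\rho_{\rm map}(\mathcal N)\ge\mathcal R^\rho_{\rm map}(\mathcal N_0)\ge c(\lambda^{m-1}+\varepsilon+\delta)$.

(c) For every $K$, $\mathcal R^\rho_{\rm map}(\mathcal N_0)\le C_K(\lambda^{m-1}+\varepsilon+\delta+h^K)$.

*Remark.* Neither the exact wall nor the momentum equation improves the rate for the map by itself. For steady flows, the two together give the parametric rate up to $h^K$. For fixed $\sigma$ and no shift, $\ell^m=o(h)$, so a segmentation accurate to one voxel does not change the rate.

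## 4 Multiscale Super-Resolution Framework

Fix a class $\mathcal F$ and an exponent $K\ge2m$.

- **Step 1. Library.** Choose a sequence of triples $(\eta_i,u_i,b_i)$ with $(\eta_i,u_i)\in\mathcal F$ and $\|b_i\|_Q\le\delta$, whose images $\Pi_hu_i+b_i$ are $L^2$-dense among all such images.
- **Step 2. Repeated downsampling.** For a residual $f$, form $\Pi_rf$ for $r=h,2h,\dots,1$.
- **Step 3. Discrepancy.** A *cluster of level $r$* is a connected union $Z$ of $\#Z\ge r^{-2}$ closed dyadic cubes of side $r$. Put
$$\|f\|_*=\max_{r\ge h}\ \max_Z\ \|\Pi_rf\|_Z/\sqrt{\#Z}.$$
- **Step 4. Prediction.** Let $(\hat\eta,\hat u,\hat b)$ be the first triple for which $\|X-\Pi_hu_i-b_i\|_*$ is within $h^K$ of its infimum. Compute every target from $(\hat\eta,\hat u)$.

Clusters can follow any wall, so the discrepancy needs no geometric input. There are also few enough of them that the noise costs no logarithmic factor.

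## 5 Two Vessels with the Same Scan

Fix $\gamma\in(\kappa,M)$. Let $z_0=3/8+h/2$, the middle of a layer of voxels, and write $z=x_3-z_0$. For $k\in(2\pi/h)\mathbb N$ and $A=\alpha k^{-m}$, put
$$u=\gamma\psi\,\mathbf e_1,\qquad \psi=z-A\cos(ky_2)e^{-kz}.$$
Since $\psi$ is harmonic and does not depend on $y_1$, this solves (C4) with $p=0$.

The wall $\{\psi=0\}$ is the graph $z=\zeta(y_2)$ defined near zero by $k\zeta e^{k\zeta}=Ak\cos ky_2$. Inverting this analytic relation gives
$$\zeta=A\cos ky_2+O(A^2k),\quad \zeta'=-Ak\sin ky_2+O(A^2k^2),\quad \zeta^{(j)}=O(Ak^j).$$
Hence the flow lies in $\mathcal N_0$ for a small constant $\alpha$.

Every voxel spans whole periods. Its average therefore does not depend on $(A,k)$ unless it meets the wall. In the wall layer, all averages equal $\gamma h^{-1}\{h^2/8+\mu(A,k)\}\mathbf e_1$, where $\mu$ is the mean over $y_2$ of $-\int_0^\zeta\psi\,dz$. Between $0$ and $\zeta$ we have $\psi=(z-\zeta)\{1+O(Ak)\}$, so
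$$\mu(A,k)=\tfrac14A^2\{1+O(Ak)\}.$$
By continuity, some $A'\in[0.9A,1.1A]$ satisfies $\mu(A',2k)=\mu(A,k)$. The vessels $(A,k)$ and $(A',2k)$ then have identical noiseless scans.

Their targets differ. We have $\tau=\nu\gamma\{1+Ak\cos ky_2+O(A^2k^2)\}\mathbf e_1$. By orthogonality of the two cosines, the WSS maps differ by at least $ck^{1-m}$. For the same reason, the velocities differ by at least $ck^{-m-1/2}$ on $1/k<z<2/k$.

Finally, the divergence theorem applied to $\nabla\psi$ shows that $|\tau|\sqrt{1+\zeta'^2}$ has mean exactly $\nu\gamma$ over a period. The area element $\sqrt{1+\zeta'^2}$ has mean $1+A^2k^2/4+O(A^3k^3)$. Against the smooth weight $\chi$, each may be replaced by its mean with error $O(k^{-3m})$, by repeated integration by parts. Thus
$$\bar\tau=\nu\gamma\{1-A^2k^2/4+o(A^2k^2)\},$$
and the two regional means differ by at least $ck^{2-2m}$.

## 6 Conclusion, limitation and discussion

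In the worst case over $\mathcal N$, small undulations of the wall limit the accuracy of a WSS map, and the flow equations cannot remove this limit. Their first-order effects cancel in regional indices, and a physically constrained fit inherits the cancellation.

We assume a rigid smooth wall, non-vanishing root-mean-square shear, box-shaped voxels and additive Gaussian noise throughout the patch. We do not track how constants depend on the Reynolds number or the number of frames. The kinematic rate in Theorem 2 is only a lower bound, and Theorem 3(c) is proved only for steady flows. Whether an efficiently trained network such as DSR attains the rates remains open.

## Appendix A. Upper bounds

### A.1 Reduction to a deterministic problem

A cluster of $k$ cubes has $r^{-2}\le k$ and can be traversed in at most $2k$ steps between touching cubes. Over all levels there are therefore at most $k\cdot k^{3/2}\cdot26^{2k}\le e^{10k}$ such clusters.

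For each one, $\|\Pi_r\sigma\xi\|_Z^2$ is distributed as $\varepsilon^2\sum_{i\le k}|\xi_i|^2$, with independent copies $\xi_i$ of the noise in one voxel. Jensen's inequality in time gives $Ee^{|\xi_i|^2/4}\le2^{3/2}$. Hence
$$P(\|\sigma\xi\|_*>z\varepsilon)\le\sum_{k\ge1}e^{(12-z^2/4)k}.$$

Write $(\eta',u')=(\hat\eta,\hat u)$, $w=u'-u$, $\zeta=\eta'-\eta$ and $b_0=b-\hat b$. Step 4 gives
$$\|w-b_0\|_*\le a:=2\|\sigma\xi\|_*+h^K,\qquad \|b_0\|_Q\le2\delta, \tag{2}$$
and $Ea^j\le C_j(\varepsilon+h^K)^j$ for all $j>0$.

Let $r$ be the smallest power of two that is at least $\max\{h,a^{2/(2m+3)},\delta^{2/(2m+1)}\}$. Then
$$a/r+2\delta\le3r^{m+1/2},\qquad Er^j\le C_j\ell^j .$$
All targets are uniformly bounded, so the desired error bounds are trivial unless $r$ is below a small constant. We assume that it is.

Let $G=\Omega_\eta\cap\Omega_{\eta'}$, the region above $\eta^*=\max(\eta,\eta')$. It is a bi-Lipschitz image of $Q$ with uniform constants. For $O=G$ or $O=Q$, write $d(x)=\operatorname{dist}(x,\partial O)$. Until Section A.5 we use $O=G$.

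For $h\le r_1\le s$, the cubes of side $r_1$ within distance $s$ of $\partial O$ form a cluster, and
$$\text{this cluster has at most }Cs/r_1^3\text{ cubes.} \tag{3}$$
Indeed, $\partial O$ is connected, contains the top face, and has an $s$-neighborhood in $Q$ of volume $O(s)$.

### A.2 Bounds that do not use the momentum equation

Let $S_j(y,t)=\partial_3^ju(y,\eta(y),t)$, and define $S_j'$ from $(\eta',u')$.

**Lemma 1.** For flows in $\mathcal K$ satisfying (2), every fixed $L\ge1$ and $j\le2$,
$$\|\nabla^jw\|_{G\cap\{d<Lr\}}\le C_Lr^{m+1/2-j},\qquad \|w\|_{Q\setminus G}\le Cr^{m+1/2},$$
$$\|\zeta\|_D\le Cr^m,\qquad \|\zeta\|_\infty+\|\nabla\zeta\|_D\le Cr^{m-1},\qquad \|S_j'-S_j\|_D\le Cr^{m-j}.$$

*Proof.* Each cube of side $r$ belongs to a horizontal layer, which is a cluster. Thus
$$\sup|\Pi_rw|\le r^{-3/2}(a/r+2\delta)\le Cr^{m-1}. \tag{4}$$
Since $w$ is Lipschitz, $\sup|w|\le Cr$.

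By (C1)–(C3), there is $c_1>0$ such that each flow has size at least $\kappa z/2$ at height $z\le c_1$ above its own wall. Between the walls, one of the flows vanishes. For small $r$ this forces $|\zeta|<c_1$, and then
$$|\zeta(y)|\le2|w(y,\eta^*(y))|/\kappa. \tag{5}$$

Within distance $Cr$ of any $x\in\bar G$, the set $G$ contains an $m\times m\times m$ block of cubes of side $r$. On it, the spatial Taylor polynomial of $w$ at $x$ of degree $m-1$ has error $O(r^m)$, because points of $\bar G$ are joined by paths in $\bar G$ of length comparable to their distance.

A polynomial of degree below $m$ is determined by its averages over the cubes of such a block. To see this, note that its moving average is a polynomial with the same leading part, and that the latter is determined by its values on the $m^3$ grid. Equivalence of norms and scaling give
$$r^j|\nabla^jw(x)|\le C\{r^{-3/2}\|\Pi_rw\|_{Q\cap B(x,Cr)}+r^m\},\qquad j\le2. \tag{6}$$

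Square (6) and integrate over $G\cap\{d<Lr\}$. By (2) and (3), this gives the first claim. Integrating instead over the graph of $\eta^*$ gives $\|\nabla^jw(\cdot,\eta^*)\|_D\le Cr^{m-j}$.

Now (5) bounds $\|\zeta\|_D$, and interpolation with $\|\zeta\|_{C^m}\le C$ bounds $\|\nabla\zeta\|_D$. Equations (4)–(6) bound $\|\zeta\|_\infty$. Next, $|S_j'-S_j|\le|\partial_3^jw(y,\eta^*)|+C|\zeta|$. Finally, $\|w\|_{Q\setminus G}^2\le C\int|\zeta|^3\le Cr^{3m-1}$. ∎

Lemma 1 gives $\|\hat\tau-\tau\|_D\le Cr^{m-1}$. This proves the upper bounds for the map in Theorems 1 and 3(a).

For the velocity in $\mathcal K$, apply (6) at the smallest dyadic scale $r_0\ge\max\{h,a^{2/(2m+3)}\}$ and integrate over $G$. All cubes together form a cluster, so
$$\|w\|_G\le C(ar_0^{-3/2}+\delta+r_0^m)\le C(r_0^m+\delta).$$
Also $r^{m+1/2}\le C(r_0^m+\delta)$, which covers $Q\setminus G$. Taking expectations bounds $\mathcal R_{\rm vel}(\mathcal K)$.

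### A.3 Decay of the error away from the wall

From now on both flows satisfy (C4). With $q=p'-p$ and $\mathsf F=u\otimes u-u'\otimes u'$, we have in $G$
$$\partial_tw-\nu\Delta w+\nabla q=\operatorname{div}\mathsf F,\qquad \operatorname{div}w=0. \tag{7}$$
Here $|\mathsf F|\le C|w|$ and $|\nabla\mathsf F|\le C(|w|+|\nabla w|)$.

**Lemma 2.** For every ball $B_s\subset G$ of radius $s$,
$$s\|\nabla w\|_{B_{s/2}}+s^2\|\nabla^2w\|_{B_{s/2}}\le C\|w\|_{B_s}.$$

*Proof.* Let $\vartheta$ be a standard cutoff in $B_s$, equal to one on $B_{3s/4}$. Take the curl of (7) and move derivatives outside by the Leibniz rule. This gives
$$(\partial_t-\nu\Delta+s^{-2})(\vartheta\operatorname{curl}w)=\sum_{|\beta|\le2}s^{|\beta|-2}\partial_x^\beta g_\beta,\qquad \|g_\beta\|\le C(\|\mathsf F\|_{B_s}+s^{-1}\|w\|_{B_s}).$$
The symbol on the left has modulus at least $\nu|k|^2+s^{-2}$ at spatial frequency $k$. Plancherel's theorem on $\mathbb R^3\times\mathbb T$ therefore yields $\|\vartheta\operatorname{curl}w\|\le C\sum\|g_\beta\|$.

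The identity $\|\nabla(\vartheta w)\|^2=\|\operatorname{curl}(\vartheta w)\|^2+\|\operatorname{div}(\vartheta w)\|^2$ now bounds $\nabla w$ on $B_{3s/4}$. Repeat the argument for each $\partial_iw$, with a cutoff between $B_{s/2}$ and $B_{3s/4}$. ∎

For $s$ a power of two, put $A_s=\{x\in O:s\le d(x)<2s\}$ and $A_s^+=A_{s/2}\cup A_s\cup A_{2s}$.

**Lemma 3.** Let $O$ be $G$ or $Q$. Suppose that $\|f-b_1\|_*\le a$, that $|b_1|\le\Lambda\in L^2(Q)$, and that
$$s\|\nabla f\|_{B_{s/2}}\le C_0(\|f\|_{B_s}+\|\Lambda\|_{B_s})$$
for all balls $B_s\subset O$. For each $k>1$ there are constants $L,C$ such that, for dyadic $r_1\in[h,1]$ and $E_0=\|f\|_{O\cap\{d<Lr_1\}}$,
$$\|f\|_O\le C(a/r_1+\|\Lambda\|_Q+E_0),\qquad \sum_{s\ge r_1}s^k\|f\|_{A_s}\le C(a+\|\Lambda\|_Q+r_1^kE_0).$$

*Proof.* Let $L\ge8$ be a power of two, let $Lr_1\le s\le1$, and write $E(s)=\|f\|_{A_s}$. The cubes of side $s/L$ that meet $A_s$ have union $U\subset\{3s/4\le d\le9s/4\}$. Poincaré's inequality on each cube gives
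$$E(s)\le\|\Pi_{s/L}(f-b_1)\|_U+\|\Lambda\|_U+(s/L)\|\nabla f\|_U .$$
Bound the first term using (3). Bound the last by the hypothesis, on a boundedly overlapping family of balls of radius $s/4$ centered in $U$ whose halves cover $U$. We obtain
$$E(s)\le CL^{3/2}a/s+C\|\Lambda\|_{A_s^+}+(C/L)\{E(s/2)+E(s)+E(2s)\},$$
with $C$ independent of $L$.

Take the $\ell^2$ norm over $s\ge Lr_1$, or multiply by $s^k$ and sum. For $L$ large, the last term is absorbed into the left side, except for the contribution of $E(Lr_1/2)\le E_0$. The sets $A_s^+$ have bounded overlap, and $\sum_{s\le1}s^{k-1}<\infty$. The region $\{d<Lr_1\}$ is controlled by $E_0$. Both claims follow. ∎

Apply Lemma 3 with $O=G$, $f=w$, $\Lambda=|b_0|$ and $r_1=r$. Lemma 1 gives $E_0\le Cr^{m+1/2}$. Hence $\|w\|_Q\le Cr^{m+1/2}$, which bounds $\mathcal R_{\rm vel}(\mathcal N)$.

With $\Upsilon=|w|+|\nabla w|+|\nabla^2w|$, we also obtain
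$$\int_G(d+r)^{m-1}\Upsilon\,dx\le C(a+\delta+r^{2m-2}). \tag{8}$$
Indeed, by Cauchy–Schwarz and Lemma 1, the region $\{d<2r\}$ contributes at most $Cr^{m-1}r^{1/2}r^{m-3/2}$. By Lemma 2, each $A_s$ with $s\ge2r$ contributes at most $Cs^{m-5/2}\|w\|_{A_s^+}$. Lemma 3 sums these terms, because $m-5/2>1$.

### A.4 Wall integrals

**Step 1. Linearization.** Write $I=\iint\Phi(y,t,\eta,\nabla\eta,S_1)$ with $\Phi$ smooth. Taylor's formula, Lemma 1 and an integration by parts give
$$\hat I-I=\iint\big\{(\Phi_\eta-\operatorname{div}_y\Phi_{\nabla\eta})\,\zeta+\Phi_{S_1}\cdot(S_1'-S_1)\big\}+O(r^{2m-2}).$$

Let $g=\|\zeta\|_\infty\le Cr^{m-1}$ and $W_j=\partial_3^jw(y,\eta(y)+g,t)$. Expanding each flow from its own wall yields
$$W_0=-\zeta S_1+(g-\zeta)(S_1'-S_1)+O(g^2),$$
$$W_1-gW_2=S_1'-S_1-\zeta S_2-\zeta(S_2'-S_2)+O(g^2).$$
By Lemma 1, the last two terms in each line are $O(r^{2m-2})$ in the norm $\int_D|\cdot|\,dy$. Up to errors of that size,
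$$\zeta=-|S_1|^{-2}\int_{\mathbb T}S_1\cdot W_0\,dt,\qquad S_1'-S_1=W_1-gW_2+\zeta S_2 .$$
Consequently,
$$\hat I-I=\iint\{\psi_0\cdot W_0+\psi_1\cdot(W_1-gW_2)\}+O(r^{2m-2}), \tag{9}$$
where
$$\psi_1=\Phi_{S_1},\qquad \psi_0=-\frac{S_1}{|S_1|^2}\int_{\mathbb T}(\Phi_\eta-\operatorname{div}_y\Phi_{\nabla\eta}+S_2\cdot\psi_1)\,dt .$$
Write $\psi\in C^k_+$ if $\psi$ and $\partial_t\psi$ have uniformly bounded $C^k$ norms. By (C1) and (C3), $\psi_1\in C_+^{m-1}$ and $\psi_0\in C_+^{m-2}$. Both vanish for $y\notin D_0$.

**Step 2. Normal derivatives from tangential ones.** Use coordinates $x=(y,\eta(y)+g+z)$, $0\le z\le1/8$. Let $V=(w,\nabla_xw,q)$, where $q$ is normalized at each time to have mean zero on $D_0\times[1/16,1/8]$. We claim that
$$\partial_zV=\mathsf A_1\partial_{y_1}V+\mathsf A_2\partial_{y_2}V+\mathsf A_3\partial_tV+\mathsf A_0V,\qquad \mathsf A_i\in C_+^{m-1}. \tag{10}$$

Let $\equiv$ denote equality modulo expressions like the right side of (10), and put $\mathbf n=(-\nabla\eta,1)$. Then $\partial_{x_i}V\equiv n_i\partial_zV$. In particular,
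$$\partial_{x_i}\partial_{x_j}w\equiv n_in_j\partial_3^2w,\qquad \nabla_xq\equiv\mathbf n\,\partial_3q .$$
The momentum equation in (7) gives $\nu|\mathbf n|^2\partial_3^2w\equiv\mathbf n\,\partial_3q$. The identity $\partial_3\operatorname{div}w=0$ gives $\mathbf n\cdot\partial_3^2w\equiv0$. Hence $\partial_3q\equiv0$ and $\partial_3^2w\equiv0$, which proves (10).

**Step 3. Moving the integrals into the fluid.** For $\psi(y,t)\in C^k_+$ vanishing off $D_0$, with $k\le m-1$, put
$$J(z)=\iint\psi\cdot w(y,\eta+g+z,t)\,dy\,dt,\qquad H(z)=\int_{D_0}\|V(y,z,\cdot)\|_{H^{-1}(\mathbb T)}\,dy .$$
Both $J$ and $J'$ have the form $\iint\Psi\cdot V$ with $\Psi\in C_+^k$. By (10) and integration by parts in $(y,t)$, each further $z$-derivative preserves this form and costs one derivative of $\Psi$. Thus $|J^{(i)}|\le CH$ for $i\le k+1$.

Multiply $J$ by a cutoff equal to one near $0$ and to zero near $1/8$. Taylor's formula about $1/8$, with integral remainder, gives
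$$|J^{(j)}(0)|\le C\int_0^{1/8}z^{k-j}H(z)\,dz,\qquad j\le k .$$
Use this for $\psi_0$ with $(k,j)=(m-2,0)$, and for $\psi_1$ with $(k,j)=(m-1,1)$ and $(m-1,2)$. Since $g\le r$, (9) becomes
$$|\hat I-I|\le C\int_0^{1/8}(z+r)^{m-2}H(z)\,dz+Cr^{2m-2}. \tag{11}$$

**Step 4. Conclusion.** Solving (7) for $\nabla q$ shows that $\|\nabla_xV\|_{H^{-1}(\mathbb T)}\le C\Upsilon$. Poincaré's inequality for $q$ then bounds $\int_{1/16}^{1/8}H$ by $C\int_{1/16}^{1/8}\int_{D_0}\Upsilon$. Integrating $\partial_zV$ from this slab gives
$$H(z)\le C\int_{\min(z,1/16)}^{1/8}\int_{D_0}\Upsilon\,dy\,dz'.$$
By Fubini's theorem, the integral in (11) is at most $C\int_0^{1/8}\int_{D_0}(z+r)^{m-1}\Upsilon$. In this region $z\le Cd(x)$, so (8) yields
$$|\hat I-I|\le C(a+\delta+r^{2m-2}).$$

For $m\ge4$ we have $4m-4\ge2m+3$, and hence $\ell^{2m-2}\le h^{2m-2}+\varepsilon+\delta$. Taking expectations proves the bound for $I$. The mean $\bar\tau$ is a ratio of two wall integrals with denominator bounded below, so the upper bound of Theorem 2 follows. ∎

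### A.5 Proof of Theorem 3(c)

We use two standard facts on the steady Stokes system (Galdi, 2011, Chapter IV; Giaquinta and Modica, 1982). Their constants are uniform over graphs with bounded $C^3$ norm.

- **(S1)** In the horizontally periodic layer between a graph and its translate by $\mathbf e_3$, the homogeneous Stokes system with Dirichlet data $f$ of zero total flux has a solution with $\|v\|_{H^j}\le C\|f\|_{H^{j-1/2}}$ for $j=1,2$.
- **(S2)** Suppose that $-\nu\Delta R+\nabla P=\operatorname{div}\mathsf F$ and $\operatorname{div}R=0$ in the part of $B_s$ above a graph, where $s\le1$, and that $R=0$ on the graph. With norms over that part,
$$s\|\nabla R\|_{B_{s/2}}\le C(\|R\|_{B_s}+s\|\mathsf F\|_{B_s}),\qquad \|\nabla^2R\|_{B_{s/2}}\le C_s(\|R\|_{B_s}+\|\mathsf F\|_{H^1(B_s)}).$$

If $\rho\ge\ell^m$, Theorem 1 suffices. Otherwise $\rho=\lambda^m$. We may assume $K\ge2m$. Run Section 4 on the flows in $\mathcal N_0$ whose walls are within $\rho$ of $\tilde\eta$. Then $\|\zeta\|_\infty\le2\rho$, and interpolation gives $\|\nabla\zeta\|_D\le C\lambda^{m-1}$.

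Let $\Gamma$ be the graph of $\eta+2\rho$, and let $f=w|_\Gamma$. Since $|f|\le C\rho$ and $\|f\|_{C^m}\le C$, we have $\|f\|_{H^{j-1/2}}\le C\lambda^{m-j+1/2}$ for $j=1,2$.

Extend $\eta$ and $f$ to $2$-periodic functions with comparable norms. Apply (S1) with data $f$ on both boundary components, so that the total flux is zero. The solution $v$ has $\|v\|_{H^1}\le C\lambda^{m-1/2}$, and the multiplicative trace inequality gives
$$\|\nabla v\|_\Gamma^2\le C\|v\|_{H^1}\|v\|_{H^2}\le C\lambda^{2m-2}.$$

Put $R=w-v$ above $\Gamma$ and $R=0$ below it. Then $\|R-w\|_Q\le C\lambda^{m-1}$, and (S2) applies to $R$ with the tensor $\mathsf F$ of (7). Use Lemma 3 for $R$ with
$$O=Q,\quad b_1=b_0+R-w,\quad \Lambda=|b_0|+|R-w|,\quad r_1=h,\quad k=K,\quad E_0\le C .$$
It gives $\|R\|_{\{d\ge1/64\}}\le C\Xi$, where $\Xi=a+\delta+\lambda^{m-1}+h^K$.

Above $\Gamma$, the first part of (S2) now bounds the $H^1$ norm of $R$ on $\{d>1/16\}$ by $C\Xi$. The same bound follows for $w$, and then for $\mathsf F$. The second part bounds the $H^2$ norm of $R$ on $\{d>1/8\}$ by $C\Xi$. Taking traces, $\|\nabla w(\cdot,\eta+2\rho)\|_{D_0}\le C\Xi$.

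Finally, $|\hat\tau-\tau|\le C\{|\partial_3w(y,\eta+2\rho)|+\rho+|\nabla\zeta|\}$. Taking expectations completes the proof. ∎

## Appendix B. Lower bounds

### B.1 Testing

All flows below are steady. By stationarity, the time average of the noise is independent of its remainder. Two unshifted scans therefore have Kullback–Leibler divergence
$$\|\Pi_h(u-u')\|_Q^2/(2\varsigma\varepsilon^2).$$
If $\|\Pi_h(u-u')\|_Q\le\delta$, an admissible shift makes the two laws identical.

We use the following consequences (Tsybakov, 2009, Chapter 2). The risk is at least a constant times the separation of the targets in either of two cases:

1. There are two flows with $\|\Pi_h(u-u')\|_Q\le\max(\varepsilon,\delta)$.
2. There are $2^{n/8}$ pairwise separated flows, with $n$ large, whose pairwise distances in $\|\cdot\|_Q$ are at most $c\,\varepsilon\sqrt n$ for a small constant $c$.

The Varshamov–Gilbert lemma provides $2^{n/8}$ words in $\{0,1\}^n$ at pairwise Hamming distance at least $n/8$.

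Let $z_0$ be as in Section 5, and put $u_0=\gamma(x_3-z_0)_+\mathbf e_1$. Changing $\gamma$ by $c\max(\varepsilon,\delta)$ shows that every risk is at least $c(\varepsilon+\delta)$, even when the wall is known.

### B.2 Exact flows over two-dimensional undulations

**Lemma 4.** There is $\gamma\in(\kappa,M)$ for which the following holds when $\alpha$ is small and $N$ is large. Let $\zeta(y)$ be a real trigonometric polynomial of period $1/2$ in each variable, with frequencies $N\le|k|\le40N$ and $\|\zeta\|_\infty\le\alpha N^{-m}$. Then there is a flow $(z_0+\zeta,u_\zeta)\in\mathcal N_0$ with
$$\|u_\zeta-u_0\|_Q\le C\alpha N^{-m-1/2}.$$
Any two such flows satisfy
$$\|\tau_\zeta-\tau_{\zeta'}\|_{D_0}\ge cN\|\zeta-\zeta'\|_{D_0}-C\alpha N^{-m},$$
$$\|u_\zeta-u_{\zeta'}\|_Q\ge cN^{-1/2}\|\zeta-\zeta'\|_{D_0}-C\alpha N^{-m-1}.$$
The constants do not depend on $\alpha$ or $N$.

*Proof.* **Step 1. Approximate solution.** Use coordinates $x=(y,z_0+\zeta(y)+z)$ on $\Sigma=(\mathbb R/\tfrac12\mathbb Z)^2\times(0,1)$. The gradient becomes $\nabla^\zeta=\nabla-(\nabla\zeta,0)\partial_z$, with Laplacian $\Delta^\zeta$. The field $U^0=\gamma(z+\zeta)\mathbf e_1$ solves the equations but violates no slip. Define
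$$v=-\gamma\sum_k\hat\zeta_k\{\mathbf e_1-zk_1(k/|k|,\,i)\}e^{ik\cdot y-|k|z},\qquad q=2i\nu\gamma\sum_k\hat\zeta_kk_1e^{ik\cdot y-|k|z}.$$
Direct differentiation gives $\nu\Delta v=\nabla q$ and $\operatorname{div}v=0$. Also $U^0+v=0$ at $z=0$.

Insert into these symbols a smooth cutoff supported in $N/2\le|k|\le80N$ and equal to one on the spectrum of $\zeta$. After rescaling $k$ by $N$, each $k$-derivative of the symbol of $v$ is $O(e^{-Nz/4})$, and so is the $L^1$ norm of its kernel. The same argument applies to $q$ and to derivatives. Together with Bernstein's inequality, it gives
$$|\nabla^j\zeta|\le C_j\alpha N^{j-m},\qquad |\nabla^jv|+N^{-1}|\nabla^jq|\le C_j\alpha N^{j-m}e^{-Nz/4}. \tag{12}$$

The momentum and divergence residuals of $(U^0+v,q)$ are
$$f_1=-\nu(\Delta^\zeta-\Delta)v+(\nabla^\zeta-\nabla)q+((U^0+v)\cdot\nabla^\zeta)v+\gamma v_3\mathbf e_1,\qquad f_2=-\nabla\zeta\cdot\partial_z(v_1,v_2).$$
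By (12) and $ze^{-Nz/4}\le CN^{-1}e^{-Nz/8}$,
$$|\nabla^jf_1|+N|\nabla^jf_2|\le C_j\alpha N^{j-m}e^{-Nz/8}. \tag{13}$$
Moreover $\int f_2\,dy=-\int\zeta\,\partial_z^2v_3\,dy=0$, because the symbol of $v_3$ is odd in $k$.

**Step 2. Linear theory.** On $\Sigma$, let
$$\mathcal X_j=(H^{j+2}\cap H_0^1)\times(H^{j+1}/\mathbb R),\qquad \mathcal Y_j=H^j\times\Big\{f\in H^{j+1}:\int f=0\Big\}.$$
The Stokes operator $(R,P)\mapsto(-\nu\Delta R+\nabla P,\operatorname{div}R)$ is an isomorphism $\mathcal X_j\to\mathcal Y_j$. This is Cattabriga's theorem in the periodic channel (cf. Galdi, 2011, Section IV.6).

Let $\mathcal L$ be its sum with the compact operator $\gamma(z\partial_1R+R_3\mathbf e_1,0)$. By Riesz–Schauder theory, $\mathcal L$ is invertible for all $j\le m$ unless $\gamma$ lies in a countable set. Fix $\gamma\in(\kappa,M)$ outside that set. Then $\mathcal L^{-1}$ is bounded, uniformly in $N$, for the norms
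$$\|\cdot\|_{\mathcal X}=\sum_{j=0}^mN^{-j}\|\cdot\|_{\mathcal X_j},\qquad \|\cdot\|_{\mathcal Y}=\sum_{j=0}^mN^{-j}\|\cdot\|_{\mathcal Y_j}.$$

**Step 3. Correction.** The pair $(U^0+v+R,q+P)$ is an exact solution if
$$\mathcal L(R,P)=-(f_1,f_2)-\mathcal E(R,P)-((R\cdot\nabla^\zeta)R,0),$$
where $\mathcal E$ collects the remaining linear terms.

Each coefficient of $\mathcal E$ contains a factor $\zeta$, $\nabla\zeta$, $\nabla^2\zeta$, $v$ or $\nabla v$. Since $m\ge4$, (12) shows that its derivatives of order $j$ are $O(N^{j-2})$. The second component of $\mathcal E$ is $-\nabla\zeta\cdot\partial_z(R_1,R_2)$, which has mean zero. The Leibniz rule therefore gives $\|\mathcal E\|_{\mathcal X\to\mathcal Y}\le C/N$.

The quadratic term comes from a uniformly bounded bilinear map, by the Leibniz rule and $H^2\subset L^\infty$. By (13), $\|(f_1,f_2)\|_{\mathcal Y}\le C\alpha N^{-m-1/2}$. For large $N$, the contraction principle gives a solution with $\mathcal X$-norm of this order. In particular,
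$$\|R\|_{H^2}+\|R\|_\infty\le C\alpha N^{-m-1/2},\qquad \|R\|_{C^m}\le C\|R\|_{H^{m+2}}\le C\alpha .$$
Thus $u_\zeta=U^0+v+R$ belongs to $\mathcal N_0$ for small $\alpha$. Its distance from $u_0$ is as claimed, since the gap between the two walls contributes only $O(\|\zeta\|_\infty^{3/2})$.

**Step 4. Separation.** By the trace theorem, up to an $L^2$ error $C\alpha N^{-m}$, the first component of $\tau_\zeta$ is
$$\nu\gamma\Big\{1+\sum_k(|k|+k_1^2/|k|)\hat\zeta_ke^{ik\cdot y}\Big\}.$$
Parseval's identity gives the first separation bound.

On $1/N<x_3-z_0<2/N$ we have $u_\zeta-u_0=v(y,x_3-z_0)+O(\alpha N^{-m-1/2})$ uniformly. With $\theta=z|k_1|$, the vector in braces in the definition of $v$ has squared length at least $(1-\theta)^2+\theta^2\ge1/2$. Parseval's identity on this slab gives the second bound. ∎

### B.3 The physical model

Let $0<\lambda\le\ell$. We show that the risks over $\mathcal N_0$ are at least $c\lambda^{m-1}$ for the map and $c\lambda^{m+1/2}$ for the velocity, using only walls within $\lambda^m$ of the plane $x_3=z_0$.

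If $\lambda\le h$, take the pair in Section 5 with $1/\lambda\le k\le8/\lambda$.

Otherwise $\lambda^{m+1/2}\le\delta$ or $\lambda^{m+3/2}\le\varepsilon$. Let $N=\lceil1/\lambda\rceil$ and $F_N(\theta)=\{\sin(\pi N\theta)/(N\sin\pi\theta)\}^2$. For Varshamov–Gilbert words $\omega\in\{0,1\}^{N\times N}$, put
$$\Theta_\omega(y)=\sum_i\omega_iF_N(2y_1-i_1/N)F_N(2y_2-i_2/N),\qquad \zeta_\omega=\alpha N^{-m}\cos(8\pi Ny_2)\,\Theta_\omega .$$
The translates of $F_N$ are nonnegative and sum to one, so $0\le\Theta_\omega\le1$. The frequencies of $\Theta_\omega$ are $4\pi j$ with $j\in\mathbb Z^2\cap(-N,N)^2$. Hence $\zeta_\omega$ satisfies the hypotheses of Lemma 4.

We have $\Theta_\omega(i/2N)=\omega_i$, and at most four indices $j$ share a residue modulo $N$. By the discrete Parseval identity, the mean square of $\Theta_\omega-\Theta_{\omega'}$ is at least $1/32$. Multiplication by the cosine halves it. Therefore $\|\zeta_\omega-\zeta_{\omega'}\|_{D_0}\ge c\alpha N^{-m}$.

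By Lemma 4, the WSS maps are separated by $c\alpha N^{1-m}$, and the velocity distances lie between $c\alpha N^{-m-1/2}$ and $C\alpha N^{-m-1/2}$. Fix $\alpha$ small. If $\lambda^{m+1/2}\le\delta$, apply case 1 of Section B.1 to two words. If $\lambda^{m+3/2}\le\varepsilon$, apply case 2 with $n=N^2$.

Taking $\lambda=\ell$ proves the lower bounds over $\mathcal N$ in Theorem 1. Taking $\lambda=\min(\ell,\rho^{1/m})$ and $\tilde\eta\equiv z_0$, together with Section B.1, proves Theorem 3(b). Section 5 with $k=2\pi/h$, again with Section B.1, gives $\mathcal R_{\rm mean}(\mathcal N)\ge c(h^{2m-2}+\varepsilon+\delta)$.

### B.4 The kinematic model

Here the wall is the known plane $z=x_3-z_0=0$, and $\alpha$ is a small constant. Fix $\phi\in C^\infty[0,\infty)$ supported in $[0,1/2]$, with $\phi(0)=0$, $\phi'(0)=1$ and $\int\phi=0$.

First, add $\alpha s^m\phi(z/s)\mathbf e_1$ to $u_0$. This changes both $\tau$ and $\bar\tau$ by $\nu\alpha s^{m-1}$. The perturbation has zero voxel averages when $s=h$, and its norm is at most $\max(\varepsilon,\delta)$ when $s^{m+1/2}=\max(\varepsilon,\delta)$. This proves the kinematic bound in Theorem 2. It also gives the terms in $h$ and $\delta$ for the map.

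Second, for the term in $\varepsilon$, add $N^{-1}\phi(Nz)(\partial_2\zeta_\omega,-\partial_1\zeta_\omega,0)$ to $u_0$, with $N=\lceil\varepsilon^{-2/(2m+3)}\rceil$. These fields are divergence-free and vanish on the wall. They have $C^m$ norm $O(\alpha)$ and $L^2$ norm $O(\alpha N^{-m-1/2})$. Their WSS maps are separated by $c\alpha N^{1-m}$, so case 2 applies. This completes Theorem 3(a), and with it the lower bound on $\mathcal R_{\rm map}(\mathcal K)$.

Finally, take a nonzero smooth divergence-free field compactly supported in the unit cube. Its integral is zero. Place copies of amplitude $\alpha s^m$ in the dyadic cubes of side $s$ in the upper half of $Q$, switched on according to Varshamov–Gilbert words, and add them to $u_0$. The resulting velocities have pairwise distances of order $\alpha s^m$. Case 1 with $s=h$ and case 2 with $s\asymp\varepsilon^{2/(2m+3)}$, together with Section B.1, give
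$$\mathcal R_{\rm vel}(\mathcal K)\ge c(h^m+\varepsilon^{2m/(2m+3)}+\delta).$$
This completes the proofs of Theorems 1–3. ∎
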